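# Clustering with Unobserved Features: Nearly Tight Sample Complexity for Many Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many randomly selected features must be observed in order to find $k$ clusters that are almost as informative about the unobserved features as the best $k$ clusters. If each feature takes at most $r$ values, then $O(r\log k/\epsilon^2)$ features suffice for expected loss $\epsilon$. Our main result is a nearly matching lower bound for every algorithm that outputs at most $k$ clusters. For large $r$ and $\log k\ge r^{C/\log\log r}$, with $C$ an absolute constant, the minimax loss from $n$ features is $\min\{1,\sqrt{r\log k/n}\}$ up to a factor $r^{o(1)}$, for every $n$. In this range, maximizing the observed information is therefore optimal up to that factor. The hard data sets are built from multiplicity codes and lossless expanders.

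## 1 Introduction

A clustering is useful when it predicts properties of the objects that were not used to form it. Krupka and Tishby [1] turned this idea into a learning problem. A set of instances is fixed, and $n$ features are drawn at random from a large population. An algorithm sees these features and divides the instances into $k$ clusters. It is scored by the *unobserved information* $I_{un}$, the expected mutual information between the cluster label and a new feature.

The empirical counterpart of this score is the *observed information* $I_{ob}$. Krupka and Tishby proved that the two are close for all clusterings at once, for any number of instances. Hence the algorithm *IobMax*, which maximizes $I_{ob}$, comes within $\epsilon$ of the best clustering after $O(rk\log^3k/\epsilon^3)$ features. Here $r$ bounds the number of values of a feature.

The question we address is how many features the problem really requires. The alphabet size is the most puzzling parameter. A feature with many values reveals more about the instances, and its information on the cluster label is still at most $\log k$. One might expect that a better algorithm could avoid the factor $r$, or pay only $\log r$. We show that this is impossible in general.

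Our results are two theorems, summarized in Table 1. The first improves the generalization bound to $10\sqrt{r\log k/n}$, which reduces the dependence on $k$ exponentially. The second is the main result. For large $r$ and $\log k\ge r^{C/\log\log r}$, no algorithm with $k$ clusters improves on the rate $\min\{1,\sqrt{r\log k/n}\}$ by more than a factor $r^{o(1)}$. In particular, no such algorithm has a sample size guarantee of the form $r^{\alpha}\,\mathrm{poly}(\log k,1/\epsilon)$ with $\alpha<1$.

Table 1: Observed features needed for expected loss $\epsilon$, where $\zeta=r^{C/\log\log r}$

| Source | Number of features | Range |
|---|---|---|
| [1], IobMax | $O(rk\log^3k/\epsilon^3)$ suffice | all $k,r$ |
| Theorem 2(a), IobMax | $O(r\log k/\epsilon^2)$ suffice | all $k,r$ |
| Theorem 2(b), any algorithm | $\zeta^{-2}\,r\log k/\epsilon^2$ are necessary | large $r$, $\log k\ge\zeta$, $\epsilon<1/\zeta$ |
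| Theorem 2(c), any algorithm | $\Omega(\log k/\epsilon^2)$ are necessary | $k$ a power of two, $\epsilon<1/25$ |

**Related work** The model and the IobMax principle are from [1], and are developed further in [2]. We know of no earlier minimax lower bound in this model. Generalization of the information bottleneck from sampled *instances* is studied in [3]. For $k$-means, a logarithmic dependence on $k$ is known under random projections [4]. Our upper bound refines the instance subsampling of [1], using change of measure [5] at many scales, as in [6], and a $\chi^2$ estimate like that of [7].

The closest precedent for the lower bound is the work of Briët, Dvir and Gopi [8], who relate locally decodable codes to slow uniform convergence of smooth functions. Slow uniform convergence alone does not rule out other algorithms [9]. We need the hidden clustering to compete with *all* partitions, including those unrelated to the code, and most of the proof is devoted to this.

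The ingredients are multiplicity codes [10] (see also [11]), a tensor version of Blom's key distribution scheme [12], and Assouad's method [13]. We also use the expanders of Guruswami, Umans and Vadhan [14], whose linearity was noted by Cheraghchi [15].

## 2 Mathematical Formulation and Analysis

Let $Z$ be uniform on a set of $m$ instances. A *feature* $X$ is a function on the instances with at most $r$ values. A *clustering* $T$ is a function on the instances with at most $k$ values. We assume $k,r\ge2$ and regard both functions as random variables through $Z$. Logarithms are natural unless marked otherwise.

The observed features $X_1,\dots,X_n$ are independent draws from a population $\nu$, and
$$I_{ob}(T)=\frac1n\sum_{i=1}^nI(T;X_i),\qquad I_{un}(T)=E_{X\sim\nu}\,I(T;X).$$
The populations in our lower bounds have rational probabilities. Each is therefore uniform on an arbitrarily long list of features with repetitions, as in [1].

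For a function $\Delta(X,\mathbf z)$ of a feature and an $\ell$-tuple of instances, let $\Delta(X,T)$ be its mean when $\mathbf z$ consists of $\ell$ independent draws from the cluster of $Z$. The first lemma shows that such means converge uniformly.

**Lemma 1** *If $0\le\Delta\le b$, then*
$$E\sup_T\Big|\frac1n\sum_i\Delta(X_i,T)-E_X\Delta(X,T)\Big|\le b\sqrt{\frac{\ell\log k}{2n}}.$$

**Proof:** Put $D(\mathbf z)=\frac1n\sum_i\Delta(X_i,\mathbf z)-E_X\Delta(X,\mathbf z)$, and let $\mu_T$ be the law of the tuple. Its relative entropy from the uniform law is $(\ell-1)H(T)\le(\ell-1)\log k$. By the Donsker–Varadhan inequality, for all $T$ and $\tau>0$,
$$\tau|E_{\mu_T}D|\le(\ell-1)\log k+\log E_{\mathbf z\text{ uniform}}\,e^{\tau|D(\mathbf z)|}.$$
The right side does not depend on $T$. By Jensen's inequality and Hoeffding's lemma, its expectation is at most $\ell\log k+\tau^2b^2/(8n)$. Optimizing $\tau$ gives the result. □

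**Theorem 1 (Generalization Theorem)** *For every number of instances and every population,*
$$E\sup_T|I_{ob}(T)-I_{un}(T)|\le10\sqrt{\frac{r\log k}{n}}.$$

**Proof:** For $\ell=2,4,8,\dots$, let $\hat p$ be the empirical distribution of $X$ on an $\ell$-tuple $\mathbf z$. Let $\hat p_B$ be its empirical distribution on a uniformly random half $B$ of the positions. Define
$$\Delta_\ell(X,\mathbf z)=H(\hat p)-E_BH(\hat p_B)=E_B\,\mathrm{KL}(\hat p_B\|\hat p).$$
Since $\hat p_B\le2\hat p$, this lies in $[0,\log2]$. Bounding relative entropy by $\chi^2$ also gives
$$\Delta_\ell\le\sum_{x:\hat p(x)>0}\frac{\mathrm{Var}\,\hat p_B(x)}{\hat p(x)}=\sum_{x:\hat p(x)>0}\frac{1-\hat p(x)}{\ell-1}\le\frac{r-1}{\ell-1}.$$
Hence $\Delta_\ell\le\min\{1,r/\ell\}$.

The expected empirical entropy is zero for one draw and tends to the true entropy. So $H(X|T)=\sum_\ell\Delta_\ell(X,T)$ by telescoping. By Lemma 1, the expected uniform deviation of the conditional entropy is at most
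$$\sqrt{\frac{\log k}{2n}}\sum_{\ell=2,4,\dots}\min\{\sqrt\ell,\ r/\sqrt\ell\}\le5\sqrt{\frac{r\log k}n}.$$
The same bound covers $H(X)$, by taking a constant $T$. Finally, $I(T;X)=H(X)-H(X|T)$. □

We now turn from estimating $I_{un}$ to maximizing it.

**Definition 1 Loss:** *The loss of a clustering $T$ is $\max_{T'}I_{un}(T')-I_{un}(T)$, where $T'$ ranges over clusterings with at most $k$ clusters.*

**Definition 2 Minimax loss:** *An algorithm maps the observed features to a clustering with at most $k$ clusters. It may be randomized and has unlimited computing power. Let $\mathcal E(n,k,r)$ be the infimum over algorithms of the supremum, over instance sets and populations, of the expected loss.*

**Theorem 2 (Minimax Theorem)** *The following hold for every $n\ge1$.*

*(a) For all $k,r\ge2$, the expected loss of IobMax is at most $\min\{\log r,\ 10\sqrt{r\log k/n}\}$.*

*(b) There are absolute constants $C,r_0$ such that, if $r\ge r_0$ and $\log k\ge r^{C/\log\log r}$, then*
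$$\mathcal E(n,k,r)\ge r^{-C/\log\log r}\min\Big\{1,\sqrt{\frac{r\log k}n}\Big\}.$$

*(c) If $k$ is a power of two, then $\mathcal E(n,k,r)\ge\frac1{25}\min\{1,\sqrt{\log k/n}\}$ for all $r\ge2$.*

Both lower bounds hide a uniformly random message $\sigma\in\mathbb F_2^J$ in the population. Fix a rational $\theta$ between $\frac16$ and $\frac15$ times $\min\{1,\sqrt{J/n}\}$. A *hint* is a pair $(j,b)$, where $j$ is uniform in $\{1,\dots,J\}$ and the bit $b$ equals $\sigma_j$ with probability $(1+\theta)/2$. For $\chi\in[-1,1]^J$ write
$$\langle\sigma,\chi\rangle=\frac1J\sum_j(-1)^{\sigma_j}\chi_j.$$

**Lemma 2** *If $\chi$ is computed from $n$ independent hints and independent randomness, then $E\langle\sigma,\chi\rangle\le1/4$.*

**Proof:** Fix all bits except $\sigma_j$. The two possible laws of a hint have relative entropy $\frac\theta J\log\frac{1+\theta}{1-\theta}\le3\theta^2/J$. By Pinsker's inequality, the two laws of $n$ hints have total variation distance at most $\sqrt{3n\theta^2/(2J)}<1/4$. This distance bounds $E(-1)^{\sigma_j}\chi_j$. □

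**Proof of Theorem 2(a) and (c):** Let $T^*$ be a best clustering and $\hat T$ the output of IobMax. Then $I_{un}(T^*)=EI_{ob}(T^*)\le EI_{ob}(\hat T)$. Part (a) follows from Theorem 1 and $0\le I_{un}\le\log r$.

For (c), let $k=2^J$. Take the instances $\{0,1\}^{2J}$, with coordinates $X_{j,b}$, and let a hint select the feature $X_{j,b}$. The coordinates are independent, so $\sum_{j,b}I(T;X_{j,b})\le J\log2$. With $\chi_j=(I(T;X_{j,0})-I(T;X_{j,1}))/\log2$, this gives
$$I_{un}(T)\le\tfrac12\big(1+\theta\langle\sigma,\chi\rangle\big)\log2.$$
The clustering $(X_{j,\sigma_j})_j$ achieves $\frac12(1+\theta)\log2$. By Lemma 2, the expected loss is at least $\frac38\theta\log2$, which proves (c). □

Part (b) requires hiding almost $r\log k$ bits in a clustering, where (c) hides only $\log_2k$. The next section does this.

## 3 Construction of a Hard Data Set

The instances are arranged in $N$ *sites*, with $k$ instances at each site. A clustering is *transversal* if every cluster has exactly one instance at each site.

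There are two kinds of features. *Parity features* reward transversal clusters that spell out an encoding of $\sigma$. On their own, they can give a much larger reward to clusters that concentrate on a few sites. *Matching features* remove this advantage, and reveal nothing about $\sigma$.

**Parameters.** Throughout, $r$ is larger than a suitable absolute constant. Put
$$\lambda=\lfloor\log_2r\rfloor,\quad\kappa=\lceil\sqrt\lambda\,\rceil,\quad K=2^\kappa,\quad d=\lfloor K/\lambda^5\rfloor,\quad h=\lambda\kappa+1.$$
Let $t$ be the largest even integer with $K^t\le r$. Put $N=tK^{t-1}$ and $\delta=8N/r$. Then $t\le\sqrt\lambda$ and $N\le tr/K$, so
$$4N\le2^\lambda,\qquad\log(4eN)\le\lambda,\qquad8\lambda^{-2}+\delta\le\frac1{80t}.\tag{1}$$

Let $p$ be the power of two in $[\sqrt\lambda,2\sqrt\lambda)$, and let $q=p/2$. Let $s$ be the largest integer with $p^{s+1}\le d^{t-1}$, and put
$$R=d\kappa\,h^{t-1}\binom{3s+1}{s+1}.$$
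We have $d^{t-1}\ge rK^{-3}(2\lambda^5)^{-t}$ and $s=O(\lambda/\log\lambda)$. Consequently
$$R,\quad r/p^s,\quad q^2e^q,\quad t\lambda\quad\text{are all at most }r^{O(1/\log\log r)}.\tag{2}$$

If $C$ is large enough, the assumption on $k$ gives $\log k\ge2R\log r$. Let $\mathbb F$ be the largest finite extension of $\mathbb F_p$ with $|\mathbb F|^R\le k$. Then $|\mathbb F|>k^{1/R}/p\ge k^{1/(2R)}\ge r$. The message length is
$$J=p^s\log_2|\mathbb F|\ge\frac{p^s\log k}{2R}.\tag{3}$$

**Encoding the Message.** We use a multiplicity code [10]. Fix $\Lambda\subset\mathbb F_p\setminus\{0\}$ of size $q$, and let $\Omega=\Lambda\times\mathbb F_p^s$.

Let $\mathcal P$ be the space of polynomials over $\mathbb F$ in $x_0,\dots,x_s$ of total degree at most $(p-1)s$. For $F\in\mathcal P$ and $u\in\Omega$, let $F_u$ be $F(u+\cdot)$ truncated to total degree at most $2s$. These truncations lie in an $\mathbb F$-space $\mathbb D$ of dimension $\binom{3s+1}{s+1}$. The message $\sigma(F)\in\mathbb F_2^J$ consists of the values $F(0,x)$ for $x\in\mathbb F_p^s$, written in a basis of $\mathbb F$ over $\mathbb F_2$.

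**Lemma 3** *Every message equals $\sigma(F)$ for some $F\in\mathcal P$. For each $u\in\Omega$, every element of $\mathbb D$ equals $F_u$ for some $F$ with $\sigma(F)=0$. For each $j$, there are a partition of $\Omega$ into blocks of size $q$ and $\mathbb F_2$-linear maps $\pi_{j,u}:\mathbb D\to\mathbb F_2$ such that*
$$\sum_{u\in B}\pi_{j,u}(F_u)=\sigma_j(F)\quad\text{for every block }B\text{ and every }F\in\mathcal P.$$

**Proof:** The first claim follows by interpolation in $x_1,\dots,x_s$, with degree less than $p$ in each variable.

For the second, take $F=x_0G$ with $\deg G\le2s$. This is allowed because $2s+1\le(p-1)s$. Since $u_0\ne0$, multiplication by $x_0$ is invertible on truncated expansions at $u$.

For the third, suppose $\sigma_j$ is a bit of $F(0,x)$. Use the blocks $\{(c,x+cv):c\in\Lambda\}$ for $v\in\mathbb F_p^s$. The polynomial $c\mapsto F(c,x+cv)$ has degree less than $q(2s+1)$. The values $F_u$ on a block give its first $2s+1$ Taylor coefficients at $q$ points. Hermite interpolation recovers its value at zero linearly from them. □

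**A Family of Subspaces.** We need linear tests that distinguish the members of any small set. We use the following case of [14, Theorem 3.3]. Fix an irreducible polynomial $Q$ of degree $d$ over $\mathbb F_K$. For a polynomial $f$ of degree less than $d$ and $y\in\mathbb F_K$, put
$$\varphi_y(f)=\big((f^{2^i}\bmod Q)(y)\big)_{0\le i<\lambda}.$$
Then every set $\mathcal W$ of at most $2^\lambda$ such polynomials satisfies
$$\sum_y|\varphi_y(\mathcal W)|\ge\big(K-(d-1)\lambda\big)|\mathcal W|.\tag{4}$$
The maps $\varphi_y$ are $\mathbb F_2$-linear. Fix a set $\Gamma\subset\mathbb F_K$ of size $d$.

**Lemma 4** *There are an $\mathbb F_2$-space $V$ of dimension $d\kappa$, subspaces $G_y$ of dimension $h$ for $y\in\mathbb F_K$, and independent vectors $g_*$ and $g_y$ for $y\in\Gamma$, spanning a space $W$, with these properties.*

*(i) $G_y\cap W$ is $\langle g_y\rangle$ for $y\in\Gamma$, and is zero otherwise.*

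*(ii) Let $\mathcal W$ be a nonempty set of at most $2^\lambda$ linear maps from $V$ to any finite $\mathbb F_2$-space. For uniform $y$, the expected number of members that agree on $G_y$ with another member is at most $8\lambda^{-3}(|\mathcal W|-1)$.*

**Proof:** Let $V$ be the $\mathbb F_2$-dual of the space of polynomials in (4). Choose $G_y^0\subset V$ containing the $\lambda\kappa$ binary coordinates of $\varphi_y$. Give it dimension $h-1$ for $y\in\Gamma$ and dimension $h$ otherwise.

Choose the $d+1$ vectors one at a time, each outside $\bigcup_y(W'+G_y^0)$, where $W'$ is the span of the earlier ones. This is possible because $K2^{d+h}<2^{d\kappa}$. Put $G_y=G_y^0+\langle g_y\rangle$ for $y\in\Gamma$, and $G_y=G_y^0$ otherwise. This proves (i).

For (ii), choose $2\lambda$ linear functionals on the target space so that any two members of $\mathcal W$ have different composites with at least one of them. A random choice works with positive probability, since there are fewer than $2^{2\lambda}$ pairs.

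For each functional, list the distinct composites in order of nonincreasing multiplicity. Mark a member of $\mathcal W$ if its composite agrees on $G_y$ with an earlier composite. The composites are functionals on $V$, so (4) applies to them. Among the first $i$ composites, at most $\lambda^{-4}i$ agree with an earlier one, in expectation. Summation by parts shows that each functional marks at most $\lambda^{-4}|\mathcal W|$ members in expectation.

Members that are never marked have distinct restrictions to $G_y$. So the number of members that agree with another is at most twice the number marked. Its expectation is at most $4\lambda^{-3}|\mathcal W|$. This proves (ii) when $|\mathcal W|\ge2$, and the case $|\mathcal W|=1$ is trivial. □

**Instances.** The sites are the $N$ axis-parallel lines of $\mathbb F_K^t$. For a point $x$, put
$$V_x=G_{x_1}\otimes\dots\otimes G_{x_t}\subset V^{\otimes t}.$$
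For the line $u$ through $x$ in direction $i$, obtain $V_u$ by replacing the $i$-th factor with $V$. Thus $V_x\subset V_u$ whenever $x\in u$.

The *labels* at $u$ are the $\mathbb F_2$-linear maps $a:V_u\to\mathbb D$. They form an $\mathbb F$-space $A_u$ of dimension $R$. A *table* is an $\mathbb F_2$-linear map $M:V^{\otimes t}\to\mathbb D$. It gives the label $M|_{V_u}$ to every site $u$.

There are $d^{t-1}\ge|\Omega|$ lines in direction 1 with $x_2,\dots,x_t\in\Gamma$. For each of them, put
$$e_u=g_*\otimes g_{x_2}\otimes\dots\otimes g_{x_t}\in V_u.$$
These vectors are independent. Identify $\Omega$ with a subset of these lines. A table *encodes* $\sigma$ if there is $F\in\mathcal P$ with $\sigma(F)=\sigma$ and $M(e_u)=F_u$ for all $u\in\Omega$.

**Lemma 5** *For every $\sigma$ there are $|\mathbb F|^R$ tables encoding $\sigma$ that together use each label at each site exactly once.*

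**Proof:** Let $U$ be the span of $\{e_u:u\in\Omega\}$. It lies in $\langle g_*\rangle\otimes W^{\otimes(t-1)}$. Tensor products of subspaces intersect factor by factor. So Lemma 4(i) shows that $V_u\cap U$ is $\langle e_u\rangle$ for $u\in\Omega$, and is zero for all other sites.

Let $\mathcal C$ be the $\mathbb F$-space of tables encoding zero. We claim that restriction from $\mathcal C$ to $A_u$ is onto. Given $a\in A_u$ with $u\in\Omega$, Lemma 3 provides $F$ with $\sigma(F)=0$ and $F_u=a(e_u)$. For $u\notin\Omega$, take $F=0$. The map $e_{u'}\mapsto F_{u'}$ on $U$ agrees with $a$ on $V_u\cap U$. Hence the two maps have a common extension, which proves the claim.

The kernels of these $N$ restrictions all have codimension $R$. They have a common complement $\mathcal S$ in $\mathcal C$. Indeed, a basis can be chosen one vector at a time, because $N<|\mathbb F|$ proper subspaces cannot cover $\mathcal C$.

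By Lemma 3, some table $M_\sigma$ encodes $\sigma$. The tables in $M_\sigma+\mathcal S$ have the required property. □

To obtain exactly $k$ instances per site, write $k=k_1|\mathbb F|^R+k_2$ with $0\le k_2<|\mathbb F|^R$. Take $k_1$ *full sheets* and $k_2$ *thin sheets*. An instance is a triple $(u,\rho,a)$ of a site, a sheet and a label. Every $a\in A_u$ is allowed in a full sheet, and only $a=0$ in a thin sheet. The instance set does not depend on $\sigma$.

The *planted clustering* $T_\sigma$ divides each full sheet according to the tables of Lemma 5. It makes each thin sheet one cluster, given by the zero table. It is transversal, and at least half of its $k$ clusters lie in full sheets.

**Matching Features.** Choose $\iota\in\{0,1\}$ and $v\in\mathbb F_K$ uniformly. For every direction $i\equiv\iota\pmod2$ and every point $x$ with $x_i+x_{i+1}=v$, pair the lines through $x$ in directions $i$ and $i+1$. Directions are taken modulo $t$. This is a perfect matching of the sites, and the meeting point on any fixed site is uniform on that line.

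If $u$ is paired with $u'$ at $x$, put
$$Y(u,\rho,a)=\big(\{u,u'\},\ \rho,\ a|_{V_x}\big).$$
The matching feature is $X=\phi(Y)$, where $\phi$ is an independent, uniformly random function into $\{1,\dots,r\}$.

For a set $S$ of instances, let $w_u$ be the number of its members at site $u$. Define its *surplus* by $\mathrm{sur}(S)=\sum_u(w_u-1)_+$. Let $\beta(T)$ be the total surplus of the clusters of $T$, divided by $m=Nk$.

The next lemma is the main step. It has no additive error term, which is what allows the lower bound to hold for arbitrarily large $n$.

**Lemma 6** *There is a number $H_0$ such that a random matching feature satisfies $E\,H(X|T_\sigma)=H_0$ for every $\sigma$, and*
$$E\,H(X|T)\ge H_0+\frac{\beta(T)}{20t}\quad\text{for every clustering }T.$$

**Proof:** Put $f(S)=|S|\,H(X\mid Z\in S)$, with $f(\emptyset)=0$. For integers $i\ge0$, put $\psi(i)=(i+1)\log(i+1)-i\log i$. The function $\psi$ is increasing, its increments are at most 2, and $\psi(i)\le\log(e(i+1))$.

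We first bound the effect of $\phi$. For a multiset of $Y$-values with multiplicities $n_y$, let $\bar n_x$ be the multiplicities after applying $\phi$, and put
$$L=E_\phi\sum_x\bar n_x\log\bar n_x-\sum_yn_y\log n_y.$$
Adding one copy of $y$ increases $L$ by $E_\phi[\psi(\bar n_{\phi(y)})-\psi(n_y)]$. If the multiset has at most $4N$ members, then $E_\phi[\bar n_{\phi(y)}-n_y]\le4N/r$. The increase then lies in $[0,\delta]$.

Let $L_0$ be the value of $L$ for $N/2$ values of multiplicity two. Then $0\le L_0\le\delta N$. Every planted cluster has these multiplicities, because the labels at paired sites are restrictions of one table. The first claim therefore holds with $H_0=\log(N/2)-L_0/N$.

For the second claim, we show that every set $S$ satisfies
$$Ef(S)\ge|S|\log\frac N2-L_0+(|S|-N)+\frac{\mathrm{sur}(S)}{20t}.\tag{5}$$
Summing (5) over all $k$ clusters, including empty ones, and dividing by $m$ proves the lemma. For the empty set, (5) is immediate.

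*Sets with $1\le|S|\le4N$.* Fix the matching. Call a member of $S$ *crowded* if another member at the same site has the same $Y$-value. Call two uncrowded members with the same $Y$-value a *couple*. Let $c_1$ count the crowded members, and let $c_2$ count all members that are not in a couple.

After the crowded members are removed, the only repeated values are those of couples. By (1), each removal lowers $\sum n_y\log n_y$ by at most $\lambda$. Hence
$$\sum_yn_y\log n_y\le(|S|-c_2)\log2+\lambda c_1.$$
Next, keep just one couple from each pair of sites that has one. This discards at most $c_2+\mathrm{sur}(S)$ members, and what remains has $L\le L_0$. So $S$ has $L\le L_0+\delta(c_2+\mathrm{sur}(S))$.

Now average over the matching. Lemma 4(ii) applies within each site and sheet, when a label is viewed as a linear map on the factor $V$. It gives $Ec_1\le8\lambda^{-3}\mathrm{sur}(S)$. We also have
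$$E_\phi f(S)=|S|\log|S|-\sum_yn_y\log n_y-L.$$
Put $\bar w=|S|/N$. Using (1) and $\log2-\delta\ge1/2$, we obtain
$$Ef(S)\ge|S|\log\frac N2-L_0+|S|\log\bar w+\frac12Ec_2-\frac{\mathrm{sur}(S)}{80t}.\tag{6}$$

To bound $Ec_2$, let $D=E|w_u-w_{u'}|$, where $u,u'$ pass through a uniform point in directions $i,i+1$, with $i$ uniform. Each pair of sites leaves at least $|w_u-w_{u'}|$ members outside couples. Thus $Ec_2\ge ND/2$.

Consider a walk that starts at a uniform site. At each step it picks a uniform point on the current line and moves to the line through that point in the next direction. Each step has the law that defines $D$. After $t$ steps every coordinate has been resampled. After a further uniform number of steps in $\{0,\dots,t-1\}$, the site is uniform and independent of the start. The triangle inequality and Jensen's inequality give
$$\sum_u|w_u-\bar w|\le2tND\le4t\,Ec_2.$$

If $\bar w\le3/2$, then $(w_u-1)_+\le2|w_u-\bar w|$, since $w_u$ is an integer. Hence $\frac12Ec_2\ge\mathrm{sur}(S)/(16t)$. Also $|S|\log\bar w\ge|S|-N$, so (6) implies (5).

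If $\bar w>3/2$, then
$$|S|\log\bar w-(|S|-N)=|S|\big(\log\bar w-1+1/\bar w\big)\ge|S|/16.$$
Since $\mathrm{sur}(S)\le|S|$, (6) again implies (5).

*Sets with $|S|>4N$.* For a set of size exactly $4N$, (6) and (1) give $Ef(S)/|S|\ge\log(N/2)+1.3$. The uniform law on a larger set is an average of uniform laws on subsets of size $4N$. By concavity of entropy, the same bound holds for the larger set, and it implies (5). □

**Parity Features.** Draw a hint $(j,b)$ and take the blocks of Lemma 3 for $j$. Choose bits $\xi_u$, $u\in\Omega$, uniformly subject to $\sum_{u\in B}\xi_u=b$ on every block. The parity feature is
$$X(u,\rho,a)=\big(B,\ \pi_{j,u}(a(e_u))+\xi_u\big)\quad\text{for }u\in B,$$
with one additional value for all sites outside $\Omega$. It has at most $2p^s+1\le r$ values.

For a transversal clustering $T$, let $\chi_j(T)$ be the average, over its clusters and the blocks $B$, of
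$$(-1)^{\sum_{u\in B}\pi_{j,u}(a_u(e_u))},$$
where $a_u$ is the label of the cluster's instance at $u$. Put $\omega=|\Omega|/N$, so that $\omega\ge p^s/r$.

**Lemma 7** *There are numbers $H_1$ and $\gamma\ge e^{-q}/q^2$ such that, for every $\sigma$ and every transversal $T$, a random parity feature satisfies*
$$E\,H(X|T)=H_1-\omega\gamma\theta\,\langle\sigma,\chi(T)\rangle.$$

**Proof:** Let $h_2$ be the binary entropy function. In a cluster of $T$, the entropy of $X$ is a constant plus $\omega$ times the average over blocks of $h_2(w/q)$. Here $w$ counts the ones among the $q$ masked bits of the block. These bits are uniform subject to having parity $b+\sum_{u\in B}\pi_{j,u}(a_u(e_u))$.

For $w\sim\mathrm{Bin}(q,1/2)$, put $\bar h=Eh_2(w/q)$ and $\gamma=-E(-1)^wh_2(w/q)$. The mean of $h_2(w/q)$ is $\bar h-\gamma$ given even parity, and $\bar h+\gamma$ given odd parity. Since $E[(-1)^b\mid j]=\theta(-1)^{\sigma_j}$, the formula follows.

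The number $q$ is even. The mean value theorem for finite differences gives $\gamma=-(2q)^{-q}h_2^{(q)}(x)$ for some $x\in(0,1)$. Moreover,
$$-h_2^{(q)}(x)=(q-2)!\,\big(x^{1-q}+(1-x)^{1-q}\big)\ge2^q(q-2)!.$$
Hence $\gamma\ge(q-2)!/q^q\ge e^{-q}/q^2$. □

**Proof of Theorem 2(b):** Let $\nu_\sigma$ produce a parity feature with probability $\eta=1/(40t\lambda)$, and a matching feature otherwise. A sample of $n$ features can be generated from $n$ hints and independent randomness.

Let $T$ be the output of any algorithm. We turn it into a transversal clustering $T'$ by a fixed rule. At each site, keep one instance in every cluster that meets the site. Then give the remaining instances, one each, to the clusters that miss it. This moves $m\beta(T)$ instances.

For any feature, adding an instance to a set $S$ increases $|S|\,H(X\mid Z\in S)$ by an amount in $[0,\psi(|S|)]$. So removals do not increase this quantity, and each addition to a set of size less than $N$ increases it by at most $\lambda$. Therefore
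$$H(X|T')\le H(X|T)+\lambda\beta(T).$$

Apply this to the parity features. Lemmas 6 and 7 give
$$I_{un}(T_\sigma)-I_{un}(T)\ge\Big(\frac{1-\eta}{20t}-\eta\lambda\Big)\beta(T)+\eta\omega\gamma\theta\Big(\langle\sigma,\chi(T_\sigma)\rangle-\langle\sigma,\chi(T')\rangle\Big).$$
The coefficient of $\beta(T)$ is nonnegative.

Now average over $\sigma$ and the sample. Let $\alpha\ge1/2$ be the fraction of planted clusters in full sheets. By Lemma 3, $\chi_j(T_\sigma)=\alpha(-1)^{\sigma_j}+1-\alpha$, so $E\langle\sigma,\chi(T_\sigma)\rangle=\alpha$. By Lemma 2, $E\langle\sigma,\chi(T')\rangle\le1/4$. Thus, for some $\sigma$, the expected loss is at least
$$\frac{\eta\omega\gamma\theta}4\ge\frac{\eta\omega\gamma}{24}\min\Big\{1,\sqrt{\frac Jn}\Big\}.$$
By (2), $\eta\omega\gamma\ge r^{-O(1/\log\log r)}$. By (2) and (3), $J\ge r^{1-O(1/\log\log r)}\log k$. Choosing $C$ large enough completes the proof. □

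## 4 Discussion and Summary

For large $r$, $\log k\ge r^{C/\log\log r}$ and $\epsilon<r^{-C/\log\log r}$, the number of features needed to come within $\epsilon$ of the best $k$ clusters is $r^{1-o(1)}\log k/\epsilon^2$. The linear dependence on $k$ in [1] was thus far from necessary. The linear dependence on $r$ cannot be lowered to a smaller power by any algorithm.

Soft assignments to $k$ clusters do not avoid the lower bound. Mutual information is convex in the assignment probabilities, so rounding each instance independently does not decrease the expected information. It follows that the bound also holds when all instances are duplicated equally often, since a clustering of the copies is a soft clustering of the originals. The clusters can therefore be arbitrarily large.

The lower bound is a worst-case statement, and it relies on giving the algorithm the same number of clusters as its competitor. It says nothing about algorithms with extra clusters, or about an entropy constraint in place of the number of clusters.

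We have also not determined the dependence on $r$ when $k$ is small, or when $\epsilon$ is a fixed constant. In view of [8], we expect the case of fixed $k$ and $\epsilon$ to be tied to the length of locally decodable codes with a constant number of queries.
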